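\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\def\R{\mathbf{R}}
\def\Pp{\mathbf{P}}

\title{On optimal universal estimates for the number of internal equilibria in random evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how likely a $d$-player two-strategy random evolutionary game can be to have many internal equilibria when the payoff distribution is unknown. For $C\sqrt d\log^2 d\le m\le d-1$, we prove that the supremum, over all laws of the i.i.d.\ payoff differences, of the probability of at least $m$ equilibria is $(1-m/d)^{\Theta(d)}$. The same method gives a theorem on polynomials of degree $n$ and logarithmic height $H$ with prescribed magnitudes and independent uniform signs: the probability of at least $m$ positive roots is at most $2^{-(1-o(1))m}$ once $m\gg\sqrt H\log^2n+\log^5n$. The base $2$ is optimal, and the result sharpens a theorem of Littlewood and Offord. Finally, for symmetric laws, we show that the best universal bound for the probability of the maximal number of equilibria is exactly $1/d!$.
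\end{abstract}

\section{Introduction}
\subsection{Motivation}
Random evolutionary games describe populations whose payoffs cannot be measured or change unpredictably. The number $N$ of internal equilibria counts the ways in which the strategies can coexist, and its distribution has been a central object since the works \cite{GT10,HTG12}; see also \cite{DH23}. In a $d$-player two-strategy game, $N$ is the number of distinct positive roots of
\begin{equation}\label{eq:P}
P(y)=\sum_{k=0}^{d-1}\beta_k\binom{d-1}{k}y^k,
\end{equation}
where the $\beta_k=a_k-b_k$ are the payoff differences. We write $p_m=\Pp(N=m)$. For i.i.d.\ standard Gaussian $\beta_k$, the mean of $N$ has order $\sqrt d$ \cite{DH16,CDP20} and $p_0=e^{-\Theta(\sqrt d)}$ \cite{CDP19}.

If the payoffs are unknown, however, their distribution is usually unknown too. It is therefore important to have \emph{universal} estimates, which hold for every law. Duong, Tran and Han \cite{DTH} obtained such estimates from Descartes' rule of signs. For i.i.d.\ symmetric $\beta_k$ without an atom at zero, they proved
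\begin{equation}\label{eq:old}
p_m\le \frac1{2^{d-1}}\sum_{\substack{j\ge m\\ j-m\text{ even}}}\binom{d-1}{j},
\qquad\text{in particular}\qquad p_{d-1}\le\frac1{2^{d-1}},
\end{equation}
together with analogues for asymmetric laws. The first bound tends to $1/2$ whenever $m\le(1/2-\delta)d$, with $\delta>0$ fixed. Thus it shows no decay from the Gaussian scale $\sqrt d$ all the way to $d/2$. This leads to the following question.
\begin{center}
\textit{How large can the probability of $m$ or more internal equilibria be\\ if the payoff distribution is arbitrary?}
\end{center}

The closest results come from random polynomial theory. Let $w_0,\dots,w_n$ be given numbers with $w_0w_n\ne0$, let $\eta_0,\dots,\eta_n$ be independent uniform signs, and set
\begin{equation}\label{eq:LO}
R(y)=\sum_{k=0}^n\eta_kw_ky^k,\qquad H=\log\frac{\max_k|w_k|}{\sqrt{|w_0w_n|}}.
\end{equation}
By Schur's inequality (see \cite{ET}), $R$ always has $O(\sqrt{n(H+\log n)})$ real roots. Littlewood and Offord \cite{LO} proved that it has $O(H\log n+\log^6n)$ real roots outside an event of probability $O(\log\log n/\log n)$. S\"oze \cite{So1} obtained the bound $C_AV\log^3n$ outside an event of probability $n^{-A}$, where $V$ is the number of vertices of the Newton--Hadamard polygon. In \cite{So2}, S\"oze bounded the mean for Kac polynomials with arbitrary i.i.d.\ coefficients. For elliptic and Weyl polynomials with centred coefficients having $2+\varepsilon$ moments, Aguirre, Nguyen and Wang \cite[Theorem 2.11]{ANW} bounded the probability of at least $A\sqrt n$ roots in the bulk by $2^{-cA}+\exp(-\Theta(\sqrt n/\log^2n))$, for $\log^4n\ll A\ll\sqrt n$. None of these statements gives a probability that is exponentially small in the number of roots.

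\subsection{Summary of main results}
Throughout, $C$ denotes an absolute constant which may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. For $d\ge2$ and $1\le m\le d-1$, define
\[
\Pi(d,m)=\sup\Pp(N\ge m),
\]
where $\beta_0,\dots,\beta_{d-1}$ are i.i.d.\ and the supremum runs over all probability laws on $\R$. Our first main result determines the order of $\log\Pi(d,m)$, starting from a logarithmic factor above the Gaussian mean.

\begin{theorem}[Universal tail of the number of internal equilibria]\label{th:game}
If $C\sqrt d\log^2d\le m\le d-1$, then
\begin{equation}\label{eq:main}
\Big(1-\frac md\Big)^{34d}\le\Pi(d,m)\le\Big(1-\frac md\Big)^{d/30}.
\end{equation}
In addition, the following assertions hold.
\begin{enumerate}[(a)]
\item Let $0<\varepsilon<1/2$ and $m\ge C_\varepsilon\sqrt d\log^2d$. Then $\Pp(N\ge m)\le2^{-(1/2-\varepsilon)m}$ for all i.i.d.\ $\beta_k$, and $\Pp(N\ge m)\le2^{-(1-\varepsilon)m}$ if their law is symmetric.
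\item For all $1\le m\le d-1$,
\[
\frac1{16}\Big(1-\frac md\Big)\le\Pi(d,m)^{1/d}\le11\Big(1-\frac md\Big).
\]
\end{enumerate}
Both lower bounds hold for all $1\le m\le d-1$, even if the supremum is restricted to games in which all payoffs $a_k,b_k$ are i.i.d.
\end{theorem}

No moment or regularity assumption is made, and the law may depend on $d$. Because of the Gaussian mean, the threshold for $m$ cannot be lowered below order $\sqrt d$. The method behind part (a) applies to general polynomials and gives our second main result.

\begin{theorem}[Positive roots of polynomials with random signs]\label{th:signs}
Let $n\ge2$, let $w_0,\dots,w_n$ be real with $w_0w_n\neq0$, and let $R$ and $H$ be as in \eqref{eq:LO}. The number $N_+$ of positive roots of $R$, counted with multiplicity, satisfies
\[
\Pp(N_+\ge m)\le2^{-m+C\sqrt m\,(H+m\log n)^{1/4}\log n}\qquad(m\ge1).
\]
In particular, $\Pp(N_+\ge m)\le2^{-(1-\varepsilon)m}$ whenever $m\ge C_\varepsilon(\sqrt H\log^2n+\log^5n)$.
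\end{theorem}

Applied to $R(y)$ and $R(-y)$, this replaces $H$ by $\sqrt H$ in the Littlewood--Offord bound, up to logarithms, and makes the exceptional probability exponentially small. Section~\ref{sec:examples} shows that neither the base $2$ nor the power of $H$ can be improved. Our third result is the optimal form of the second estimate in \eqref{eq:old}.

\begin{theorem}[The maximal number of internal equilibria]\label{th:max}
If the $\beta_k$ are i.i.d.\ and symmetric, then $p_{d-1}\le1/d!$. For each $d\ge2$, the supremum of $p_{d-1}$ over games in which all payoffs $a_k,b_k$ are i.i.d.\ equals $1/d!$.
\end{theorem}

The main idea is as follows. If a suitable interval contains many roots, then $K$ of the signs are determined by the remaining ones. These $K$ signs can be chosen in advance, as weighted Fekete points of the magnitudes. Rolle's theorem then deletes the corresponding terms at the cost of only $K$ roots, and the argument can be repeated. In this way each surplus root costs one random bit.

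Deleting terms by Rolle's theorem goes back to Laguerre's proof of Descartes' rule. Jensen's formula and the comparison of polynomials that differ in a few signs are used in \cite{So1}. The coupling about a median and the passage to differences in Section~\ref{sec:general} are also adapted from \cite{So1}, where the reduction to two-valued coefficients is attributed to Kolmogorov. The new ingredients are the Fekete selection and the iteration.

\subsection{Organisation of the paper}
Section~\ref{sec:rep} recalls the model. Section~\ref{sec:poly} treats polynomials with random signs and proves Theorem~\ref{th:signs}. Theorems~\ref{th:game} and~\ref{th:max} are proved in Section~\ref{sec:universal}. Open questions are collected in Section~\ref{sec:discussion}.

\section{Replicator dynamics}\label{sec:rep}
Let $x$ be the frequency of strategy A in an infinite population playing A or B in random groups of size $d$, and put $n=d-1$. A player who meets $k$ co-players of type A receives $a_k$ when playing A and $b_k$ when playing B. The replicator equation is \cite{GT10}
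\[
\dot x=x(1-x)\sum_{k=0}^n\beta_k\binom nkx^k(1-x)^{n-k},\qquad\beta_k=a_k-b_k.
\]
With $y=x/(1-x)$, the sum equals $P(y)/(1+y)^n$. Hence the equilibria in $(0,1)$ correspond to the positive roots of \eqref{eq:P}. We count only isolated equilibria, so $N=0$ when $P\equiv0$. If all payoffs are i.i.d., then the $\beta_k$ are i.i.d.\ and symmetric.

We have $P'/n=\sum_k\beta_{k+1}\binom{n-1}ky^k$ and $P-yP'/n=\sum_k\beta_k\binom{n-1}ky^k$. This gives two identities that will be used later:
\begin{equation}\label{eq:deriv}
\frac{d}{dy}\frac{P(y)}{(1\pm y)^n}=\frac n{(1\pm y)^{n+1}}\sum_{k=0}^{n-1}(\beta_{k+1}\mp\beta_k)\binom{n-1}ky^k.
\end{equation}

\section{The number of positive zeros of a polynomial with random signs}\label{sec:poly}
In this section $n\ge1$ is fixed, $\ell=\log(n+2)>1$, and we use the variable $t=\log y$.

\subsection{Families of exponential sums}
For a real exponential sum $f$ and an interval $J$, let $Z_J(f)$ be the number of zeros of $f$ in $J$ counted with multiplicity, with $Z_J(0)=0$. For a finite set $U$ of integers, put
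\[
D_U=\prod_{l\in U}\Big(\frac d{dt}-l\Big),\qquad\text{so that}\qquad D_Ue^{kt}=e^{kt}\prod_{l\in U}(k-l).
\]
Rolle's theorem, applied to $e^{-lt}f$ for one $l$ at a time, gives
\begin{equation}\label{eq:rolle}
Z_J(D_Uf)\ge Z_J(f)-|U|.
\end{equation}
This is consistent with our convention, since a function annihilated by $d/dt-l$ has $Z_J=0$. In particular, a sum of $s\ge1$ terms has fewer than $s$ real zeros.

The following definition covers both the symmetric and the asymmetric case.

\begin{definition}
Let $\eta=(\eta_0,\dots,\eta_n)$ be independent uniform signs and let $\omega\in\{1,2\}$. A \emph{family of width $\omega$} is a real random sum
\[
f(t)=\sum_{k\in S}\gamma_k(\eta)e^{kt},\qquad S\subset\{0,\dots,n\},
\]
together with deterministic weights $c_k>0$ and a subset of $S$ whose elements are called \emph{active}, such that:
\begin{enumerate}[(F1)]
\item $|\gamma_k(\eta)|\le c_k$ for all $k$ and $\eta$;
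\item for each $i$, the set $S_i$ of those $k$ for which $\gamma_k$ depends on $\eta_i$ is contained in a set of $\omega$ consecutive integers;
\item for each active $k$ there is an index $i(k)$ such that, for every $\eta$, reversing $\eta_{i(k)}$ changes $\gamma_k$ by at least $c_k/2$.
\end{enumerate}
\end{definition}

Suppose that $U$ is a union of sets $S_{i(k)}$ with $k$ active. We call $D_Uf$ a \emph{reduction} of $f$ of order $|U|$. It is again a family of width $\omega$, with exponents $S\setminus U$ and weights $c_k\prod_{l\in U}|k-l|$. Its active exponents are those of $f$ outside $U$, with the same indices $i(k)$. A reduction of a reduction is a reduction, and the orders add.

\subsection{Flat intervals}
Fix an integer $K\ge1$ and a family with $|S|\ge3K$. For $T\subset S$ with $|T|=3K$, define
\[
W_T(t)=\prod_{k\in T}c_ke^{kt}\prod_{\substack{k,l\in T\\k<l}}(l-k),\qquad F(t)=\max_T\log W_T(t).
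\]
The function $F$ is convex and piecewise linear, with slopes in $[0,3Kn]$. Its second derivative $\nu$ is therefore a positive measure with
\begin{equation}\label{eq:mass}
\nu(\R)\le3Kn.
\end{equation}
For $I=[t_0-h,t_0+h]$, write $I^*=[t_0-4h,t_0+4h]$, and fix a set $T(I)$ that maximises $W_T(t_0)$. We call $I$ \emph{flat} if $h\,\nu(I^*)\le K\ell$. All these objects depend on the weights but not on $\eta$.

\begin{lemma}\label{lem:exchange}
Let $I$ be flat and $T=T(I)$. For $k\in T$, $j\in S\setminus T$ and $t\in I^*$,
\[
c_je^{jt}\prod_{l\in T\setminus\{k\}}|j-l|\le e^{4K\ell}\,c_ke^{kt}\prod_{l\in T\setminus\{k\}}|k-l|.
\]
\end{lemma}
\begin{proof}
The function $F-\log W_T$ is convex and nonnegative, and it vanishes at $t_0$. Its slopes in $I^*$ thus have modulus at most $\nu(I^*)$, so $F-\log W_T\le4K\ell$ on $I^*$. Hence $W_{T'}\le e^{4K\ell}W_T$ on $I^*$ for $T'=(T\setminus\{k\})\cup\{j\}$. Cancelling common factors gives the claim.
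\end{proof}

\begin{lemma}\label{lem:cover}
A compact interval $J$ is a union of at most $1+C\sqrt{|J|\nu(J^*)/(K\ell)}$ flat intervals.
\end{lemma}
\begin{proof}
Put $A=|J|\nu(J^*)/(K\ell)$. Starting from $J$, bisect every interval that is not flat. The $2^i$ dyadic subintervals $I$ of generation $i$ have half-length $2^{-i-1}|J|$. Their enlargements $I^*$ lie in $J^*$ and cover each point at most five times. Hence at most $\min(2^i,3A2^{-i})$ of them are not flat. The procedure therefore stops, after at most $\sum_{i\ge0}\min(2^i,3A2^{-i})\le C\sqrt A$ bisections.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:rigid}
Let $I$ be flat. Suppose that $T(I)$ contains a set $T_0$ of $K$ active exponents at mutual distances at least $\omega$, and put
\[
B=\{i(k):k\in T_0\},\qquad U=\bigcup_{i\in B}S_i.
\]
Then $|B|=K$, $|U|\le\omega K$, and $D_Uf$ does not depend on $(\eta_i)_{i\in B}$. Moreover, for each choice of $(\eta_i)_{i\notin B}$, at most one choice of $(\eta_i)_{i\in B}$ gives $Z_I(f)\ge10K\ell$.
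\end{lemma}
\begin{proof}
By (F2) and (F3), we have $S_{i(k)}\cap T_0=\{k\}$ for $k\in T_0$. Thus $|B|=K$ and $|U|\le\omega K$. Also, $D_U$ deletes every term that depends on a sign indexed by $B$.

Write $T=T(I)$ and note that $|U\setminus T|\le K$. Fix $k\in T_0$, set $V=(T\cup U)\setminus\{k\}$, and consider the entire function
\[
G_\eta(z)=\frac{D_Vf(z)}{c_ke^{kz}\prod_{l\in V}(k-l)}
=\frac{\gamma_k(\eta)}{c_k}+\sum_{j\in S\setminus(T\cup U)}\frac{\gamma_j(\eta)}{c_k}\,e^{(j-k)z}\prod_{l\in V}\frac{j-l}{k-l}.
\]
Let $|z-t_0|\le4h$, so that $\operatorname{Re}z\in I^*$. We use (F1) and Lemma~\ref{lem:exchange}, and bound each factor with $l\in U\setminus T$ by $n$. This gives
\[
|G_\eta(z)|\le(n+1)n^Ke^{4K\ell}\le e^{6K\ell}.
\]
Suppose that $Z_I(f)\ge10K\ell$. Since $|V|\le4K$, inequality \eqref{eq:rolle} shows that $G_\eta$ has at least $6K\ell$ zeros within distance $h$ of $t_0$. Jensen's formula on the disc of radius $4h$ then yields
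\begin{equation}\label{eq:small}
|G_\eta(t_0)|\le(e/4)^{6K\ell}<1/4.
\end{equation}

Now let $\eta\ne\eta'$ agree outside $B$, and choose $k\in T_0$ with $\eta_{i(k)}\ne\eta'_{i(k)}$. The sum over $j$ is the same in $G_\eta$ and $G_{\eta'}$. Furthermore, $\gamma_k$ depends on no sign indexed by $B$ other than $\eta_{i(k)}$. By (F3), $|G_\eta(t_0)-G_{\eta'}(t_0)|\ge1/2$. So \eqref{eq:small} cannot hold for both $\eta$ and $\eta'$.
\end{proof}

\subsection{The iteration}
We call a flat interval $I$ \emph{good} if either it satisfies the hypothesis of Lemma~\ref{lem:rigid}, or $Z_I(f)<10K\ell$ for every $\eta$. This notion depends on the family and on $K$.

\begin{proposition}\label{prop:iterate}
Let $f$ be a family of width $\omega$, let $J$ be a compact interval, and let $1\le m\le n$ and $q\ge1$. Suppose that, for every $1\le K\le m$ and every reduction $g$ of $f$ of order at most $m$ with at least $3K$ exponents, $J$ is a union of at most $q$ intervals that are good for $g$. Then
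\[
\Pp(Z_J(f)\ge m)\le2^{-m/\omega+22\ell\sqrt{mq}}.
\]
\end{proposition}
\begin{proof}
The bound is trivial if $q>m$, so assume $q\le m$. Then $\log_2q\le2\ell$. Put
\[
K=\big\lceil\sqrt{m/q}\,\big\rceil,\qquad m_0=10K\ell q\le20\ell\sqrt{mq}.
\]
The bound is also trivial if $m\le m_0$. Otherwise let $r=\lceil(m-m_0)/(\omega K)\rceil$, so that $r\le m/K$. For $0\le i\le r$, let $u_i$ be the maximum of $\Pp(Z_J(g)\ge m-i\omega K)$ over all reductions $g$ of $f$ of order at most $i\omega K$. We claim that
\begin{equation}\label{eq:recursion}
u_i\le q2^{-K}u_{i+1}\qquad(0\le i<r).
\end{equation}

Take such a $g$ with $i<r$, and note that $m-i\omega K>m_0$. If $g$ has fewer than $3K$ exponents, the event $Z_J(g)\ge m-i\omega K$ is empty. Otherwise cover $J$ by at most $q$ good intervals. On that event, one of these intervals $I$ has $Z_I(g)\ge10K\ell$. It must then satisfy the hypothesis of Lemma~\ref{lem:rigid}. Let $B_I$ and $U_I$ be the deterministic sets given by that lemma. By \eqref{eq:rolle},
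\[
\Pp(Z_J(g)\ge m-i\omega K)\le\sum_I\Pp\big(Z_I(g)\ge10K\ell,\ \ Z_J(D_{U_I}g)\ge m-(i+1)\omega K\big),
\]
where the sum runs over the intervals of the cover to which the lemma applies. In each summand, condition on the signs outside $B_I$. They determine the second event, while the first has conditional probability at most $2^{-K}$. Each summand is therefore at most $2^{-K}u_{i+1}$, which proves \eqref{eq:recursion}.

Since $u_r\le1$, we obtain
\[
u_0\le q^r2^{-Kr}\le2^{2\ell m/K-(m-m_0)/\omega}\le2^{-m/\omega+22\ell\sqrt{mq}}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:interval}
Let $f$ be a family of width $\omega$ in which every exponent is active. If $J$ is a compact interval with $|J|\le A\ell$, where $A\ge1$, then for all $m\ge1$,
\[
\Pp(Z_J(f)\ge m)\le2^{-m/\omega+C\ell\sqrt m\,(An)^{1/4}}.
\]
\end{corollary}
\begin{proof}
The event is empty if $m>n$. Any $3K$ integers include $K$ at mutual distances at least $2$, so for every reduction all flat intervals are good. By \eqref{eq:mass} and Lemma~\ref{lem:cover}, Proposition~\ref{prop:iterate} applies with $q=C\sqrt{An}$.
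\end{proof}

\subsection{Proof of Theorem \ref{th:signs}}
Since $\log n\le\ell\le2\log n$, it suffices to prove the bound with $\ell$ in place of $\log n$. The event is empty if $m>n$. For $m\le n$, the bound is trivial if $m<\ell$ or $H>n^2$. So assume $\ell\le m\le n$ and $H\le n^2$.

Normalise $\max_k|w_k|=1$. Then $|w_0|,|w_n|\ge e^{-2H}$. By Cauchy's bound for roots, all real zeros of $f(t)=R(e^t)$ lie in $[-2H-1,2H+1]$. Choose an interval $J$ containing this one which is the union of the following $O(\ell)$ pieces:
\[
[-1/n,0],\qquad[0,1/n],\qquad\pm[u,5u/4]\quad\text{with } u=(5/4)^i/n,\ \ 0\le i\le C\ell.
\]

Put $\tau=e^{-2H-14m\ell}$. We regard $f$ as a family of width $1$ with $S=\{0,\dots,n\}$ and weights $\max(|w_k|,\tau)$. An exponent $k$ is declared active if $0<k<n$ and $|w_k|\ge\tau$.

Let $1\le K\le m$, and let $g$ be a reduction of order at most $m$ with at least $3K$ exponents. From now on $S$, $\gamma_k$, $c_k$ and $\nu$ refer to $g$. The exponents $0$ and $n$ are still present. Each remaining weight, and the modulus of each remaining coefficient, has been multiplied by a number in $[1,e^{m\ell}]$.

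\smallskip
\emph{Step 1: counting flat intervals.} The weights lie in $[\tau,e^{m\ell}]$, and the Vandermonde factor in $W_T$ lies in $[1,n^{9K^2/2}]$. Hence the numbers $\log W_T(0)$ lie in an interval of length $\Omega\le CK(H+m\ell)$. The intercept of each linear piece of $F$ is one of these numbers. At a break point $t$ the intercept changes by $-t\nu(\{t\})$, so it is monotone on each half-line. It follows that
\[
\int_\R|t|\,d\nu(t)\le2\Omega.
\]
For a piece $J'=\pm[u,5u/4]$ we have $(J')^*=\pm[5u/8,13u/8]$. These enlargements have bounded overlap, and $|J'|\le|t|$ on $(J')^*$. For the two central pieces, \eqref{eq:mass} gives $|J'|\nu((J')^*)\le3K$. Therefore
\[
\sum_{J'}\frac{|J'|\,\nu((J')^*)}{K\ell}\le\frac{C(H+m\ell)}\ell.
\]
We apply Lemma~\ref{lem:cover} to each piece and use the Cauchy--Schwarz inequality. This shows that $J$ is a union of at most $C\ell+C\sqrt{H+m\ell}\le C\sqrt{H+m\ell}$ flat intervals, each lying on one side of $0$.

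\smallskip
\emph{Step 2: these intervals are good.} Let $I$ be one of them and let $T=T(I)$. If $|w_k|\ge\tau$ for all $k\in T$, then $T$ contains at least $3K-2\ge K$ active exponents, and $I$ is good.

Otherwise some $k\in T$ has $c_k\le\tau e^{m\ell}$. Put $s=0$ if $I\subset(-\infty,0]$ and $s=n$ if $I\subset[0,\infty)$. By Lemma~\ref{lem:exchange}, for all $j\in S\setminus T$ and $t\in I$,
\[
c_je^{jt}\le e^{4K\ell}n^{3K}c_ke^{kt}\le\tau e^{8m\ell}e^{st}.
\]
On the other hand, $c_s\ge|\gamma_s|\ge e^{-2H}=\tau e^{14m\ell}$. Hence $s\in T$. In $D_{T\setminus\{s\}}g$, the term with exponent $s$ has modulus at least $\tau e^{14m\ell}e^{st}$. On $I$, the other terms have total modulus at most
\[
n^{3K+1}\tau e^{8m\ell}e^{st}\le\tau e^{12m\ell}e^{st}.
\]
So $D_{T\setminus\{s\}}g$ has no zero in $I$. By \eqref{eq:rolle}, $Z_I(g)<3K$ for every $\eta$, and $I$ is again good.

\smallskip
Proposition~\ref{prop:iterate} now applies with $\omega=1$ and $q=C\sqrt{H+m\ell}$, which gives the first assertion. The error term in the exponent is at most $\varepsilon m$ when $m^2\ge C\varepsilon^{-4}\ell^4(H+m\ell)$, which gives the second. \qed

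\subsection{Concrete examples}\label{sec:examples}
\begin{example}[\textbf{The base $2$ is optimal}]\label{ex:base}
Let the $w_k$ be the coefficients of $(1-y^s)^m$. Then $n=sm$ and $H\le m\log2$. Two of the $2^{m+1}$ sign patterns of the nonzero terms give $m$ positive roots, so $\Pp(N_+\ge m)\ge2^{-m}$. Theorem~\ref{th:signs} shows that $\Pp(N_+\ge m)=2^{-(1-o(1))m}$ when $m\gg\log^5n$. A small perturbation of the nonzero $w_k$ makes the $m$ roots distinct.
\end{example}

\begin{example}[\textbf{The order $\sqrt H$ is necessary}]\label{ex:height}
Let $w_k=3^{-k^2}$, so that $H=\frac12n^2\log3$. At $y=9^k$ the $k$th term dominates the sum of the others, because $2\sum_{i\ge1}3^{-i^2}<1$. Together with Descartes' rule, this shows that $N_+$ equals the number of sign changes of $\eta$. Thus $N_+$ is binomial with parameters $n$ and $1/2$, and is typically of order $\sqrt H$.
\end{example}

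\section{Universal estimates for the number of internal equilibria}\label{sec:universal}
We return to the polynomial \eqref{eq:P}, with $n=d-1$ and $\ell=\log(d+1)$. For an arbitrary law there is no control on its height. We therefore apply Corollary~\ref{cor:interval} on
\[
J=[-\log(3d^3),\log(3d^3)],\qquad|J|\le8\ell,
\]
and treat the remaining roots combinatorially.

\subsection{Equilibria near the boundary}
We use the following theorem of P\'olya \cite{Po}. If the Wronskians $W(f_1,\dots,f_s)$, $1\le s\le r$, of real analytic functions do not vanish on an interval, then a nontrivial linear combination of $f_1,\dots,f_r$ has at most $r-1$ zeros there.

\begin{lemma}\label{lem:boundary}
Let $\lambda$ be the length of the longest strictly increasing subsequence of $|\beta_0|,\dots,|\beta_n|$. If $P\not\equiv0$, then $P$ has fewer than $\lambda$ roots in $(0,1/(3d^3)]$.
\end{lemma}
\begin{proof}
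Classify the indices $k$ with $\beta_k\ne0$ by the length of the longest strictly increasing subsequence ending at $k$. There are $r\le\lambda$ nonempty classes, and $|\beta_k|$ is nonincreasing on each. Write $P(e^t)=f_1(t)+\dots+f_r(t)$ accordingly. Let $k_i$ be the least index of class $i$, and let $A_k=\beta_k\binom nk$. If $k_i+h$ belongs to class $i$, then $|A_{k_i+h}|\le d^h|A_{k_i}|$.

Fix $s\le r$, and let $\Delta$ be the Vandermonde determinant in $s$ variables. Put $\mathbf k=(k_1,\dots,k_s)$. For a vector $\mathbf h$ of nonnegative integers with sum $|\mathbf h|$, we claim that
\begin{equation}\label{eq:vdm}
|\Delta(\mathbf k+\mathbf h)|\le d^{|\mathbf h|}|\Delta(\mathbf k)|.
\end{equation}
We may assume that the entries of $\mathbf k+\mathbf h$ are distinct. After both vectors are sorted, $\mathbf k+\mathbf h$ still dominates $\mathbf k$ entry by entry. Move the entries to their new positions by unit steps, starting with the largest entry. A step decreases the distances to the larger entries. It multiplies the product of the distances to the smaller entries by at most $\prod_{u=1}^{s-1}(1+1/u)=s\le d$. This proves \eqref{eq:vdm}.

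By multilinearity,
\[
W(f_1,\dots,f_s)(t)=\sum_{\mathbf h}\Delta(\mathbf k+\mathbf h)\prod_{i=1}^sA_{k_i+h_i}e^{(k_i+h_i)t},
\]
where $k_i+h_i$ runs over class $i$. The term with $\mathbf h=0$ is nonzero. If $e^t\le1/(3d^3)$, the total modulus of the other terms, relative to it, is at most
\[
\sum_{\mathbf h\ne0}(3d)^{-|\mathbf h|}\le\Big(1-\frac1{3d}\Big)^{-d}-1\le\frac12.
\]
So none of the Wronskians vanishes, and P\'olya's theorem applies.
\end{proof}

For i.i.d.\ coefficients, a union bound gives $\Pp(\lambda\ge j)\le\binom dj/j!\le(e^2d/j^2)^j$. The roots in $[3d^3,\infty)$ are handled in the same way using $y^nP(1/y)$. Let $N_{\rm out}$ be the number of equilibria with $\log y\notin J$. Taking $j=\lceil\varepsilon m/8\rceil$, we obtain, for $C_\varepsilon$ large enough,
\begin{equation}\label{eq:out}
\Pp(N_{\rm out}\ge\varepsilon m/4)\le2^{-m}\qquad\text{if }m\ge C_\varepsilon\sqrt d.
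\end{equation}

\subsection{Upper estimates: symmetric case}
Suppose that the law of the $\beta_k$ is symmetric. We may write $\beta_k=\eta_k|\beta_k|$, with uniform signs that are independent of each other and of the moduli. Given the moduli, $f(t)=P(e^t)$ is a family of width $1$. Its exponents are the $k$ with $\beta_k\neq0$, its weights are $|\beta_k|\binom nk$, and every exponent is active.

Let $m\ge C_\varepsilon\sqrt d\log^2d$, with $C_\varepsilon$ large enough. Then the error term in Corollary~\ref{cor:interval} is at most $\varepsilon m/4$. Together with \eqref{eq:out}, this gives
\[
\Pp(N\ge m)\le2^{-m}+\Pp\big(Z_J(f)\ge(1-\varepsilon/4)m\big)\le2^{-m}+2^{-(1-\varepsilon/2)m}\le2^{-(1-\varepsilon)m}.
\]
This is the symmetric case of Theorem~\ref{th:game}(a).

\begin{remark}
The estimate on $J$ does not require the $\beta_k$ to have a common law. For independent symmetric $\beta_k$ with arbitrary laws and $\sqrt d\log^2d\ll m\le d-1$, the supremum of the probability of at least $m$ equilibria with $\log y\in J$ is thus $2^{-(1-o(1))m}$. The lower bound is Example~\ref{ex:base} with $s=1$. For the whole of $(0,1)$ the common law cannot be dropped, by Example~\ref{ex:height}.
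\end{remark}

\subsection{Upper estimates: general case}\label{sec:general}
Now let the common law be arbitrary, with quantile function $\Phi$. We may write
\[
\beta_k=\Phi(\tfrac12+\eta_kV_k),
\]
where the $V_k$ are uniform on $(0,\frac12)$, the $\eta_k$ are uniform signs, and all are independent. Condition on the $V_k$ and put $\delta_k=\Phi(\frac12+V_k)-\Phi(\frac12-V_k)$. Then $|\beta_k-\Phi(\frac12)|\le\delta_k$, and reversing $\eta_k$ changes $\beta_k$ by exactly $\delta_k$. Consider
\[
g(t)=\sum_{k=0}^{n-1}(\beta_{k+1}-\beta_k)\binom{n-1}ke^{kt},\qquad c_k=(\delta_k+\delta_{k+1})\binom{n-1}k.
\]
The $k$th coefficient has modulus at most $c_k$, and we discard the exponents with $c_k=0$. The sign $\eta_i$ affects only the exponents $i-1$ and $i$. Condition (F3) holds for every $k$ if we let $i(k)\in\{k,k+1\}$ be an index with the larger $\delta_i$. Thus $g$ is a family of width $2$ in which every exponent is active.

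By \eqref{eq:deriv} with the upper signs and Rolle's theorem, $N-N_{\rm out}\le Z_J(g)+1$. This also holds when $g\equiv0$, since $P$ is then a multiple of $(1+y)^n$ and $N=0$. For $m\ge C_\varepsilon\sqrt d\log^2d$, Corollary~\ref{cor:interval} and \eqref{eq:out} give
\[
\Pp(N\ge m)\le2^{-m}+\Pp\big(Z_J(g)\ge(1-\varepsilon/2)m\big)\le2^{-m}+2^{-(1/2-\varepsilon/2)m}\le2^{-(1/2-\varepsilon)m}.
\]
This completes the proof of Theorem~\ref{th:game}(a).

When $m$ is close to $d$, the next proposition is stronger.

\begin{proposition}\label{prop:top}
For i.i.d.\ $\beta_k$ and $1\le m\le d-1$,
\[
\Pp(N\ge m)\le\frac{(4(d-m))^d}{d!}\le\Big(11\Big(1-\frac md\Big)\Big)^d.
\]
\end{proposition}
\begin{proof}
Put $j=2(n-m)$. If $N\ge m$, then at least $2m-n=n-j$ positive roots are simple. Simple roots persist under small perturbations. By adding a small independent Gaussian variable to each $\beta_k$ and using Fatou's lemma, it therefore suffices to bound $\Pp(N\ge n-j)$ for laws with a density. For such laws, almost surely $P(1)\neq0$ and the $|\beta_k|$ are distinct.

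Suppose that $N\ge n-j$, and put $s_k=\beta_k+\beta_{k+1}$. Apply Rolle's theorem to $P(y)/(1-y)^n$ on $(0,1)$ and on $(1,\infty)$. By \eqref{eq:deriv} and Descartes' rule, the sequence $s_0,\dots,s_{n-1}$ has at least $n-j-2$ sign changes. Hence $s_{k-1}s_k>0$ for at most $j+1$ values of $k$.

If $|\beta_k|$ exceeds both of its neighbours, then $s_{k-1}$ and $s_k$ both have the sign of $\beta_k$. So $|\beta_0|,\dots,|\beta_n|$ has at most $j+1$ interior local maxima. It can therefore be cut into $2(j+2)=4(d-m)$ consecutive runs, possibly empty, which are alternately decreasing and increasing. Such an ordering is determined by assigning each of the $d$ values to its run. All $d!$ orderings are equally likely, which gives the first inequality. The second follows from $d!\ge(d/e)^d$ and $4e<11$.
\end{proof}

We now deduce the upper bound in \eqref{eq:main}. If $1-m/d\le1/121$, Proposition~\ref{prop:top} gives $\Pi(d,m)\le(1-m/d)^{d/2}$. Otherwise $-d\log(1-m/d)\le5m$. In that case Theorem~\ref{th:game}(a) with $\varepsilon=1/4$ gives
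\[
\Pi(d,m)\le2^{-m/4}\le e^{-m/6}\le(1-m/d)^{d/30}.
\]

\subsection{Lower estimates}
\begin{proposition}\label{prop:lower}
Let $1\le m\le d-1$.
\begin{enumerate}[(i)]
\item There are i.i.d.\ payoffs $a_k,b_k$ for which $\Pp(N\ge m)\ge\big(\frac1{16}(1-\frac md)\big)^d$.
\item If the payoffs are i.i.d.\ uniform on $\{0,1\}$ and $m\le n/4$, then $\Pp(N\ge m)\ge4^{-24m}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $r=\lceil2d/(d-m)\rceil$ and $\theta=\pi(1-1/r)$. If $\beta_k=\cos k\theta$ for all $k$, then $P(y)=\operatorname{Re}(1+e^{\mathrm i\theta}y)^n$. As $y$ runs over $(0,\infty)$, the argument of $1+e^{\mathrm i\theta}y$ increases from $0$ to $\theta$. Since $n/r<(d-m)/2\le n-m+\frac12$, we have $n\theta>(m-\frac12)\pi$. Hence $N\ge m$.

Let each payoff be $0$ with probability $1/2$, and otherwise uniform on $\{\cos(j\pi/r):0\le j\le r\}$. This set contains every $\cos k\theta$. Considering the event $a_k=\cos k\theta$, $b_k=0$, we get
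\[
\Pp(\beta_k=\cos k\theta)\ge\frac1{4(r+1)}\ge\frac{d-m}{16d},
\]
and (i) follows by independence.

(ii) With probability at least $4^{-24m}$, we have $\beta_k=\cos(k\pi/2)$ for all indices $k<24m$. For $0\le j\le m$, let $y_j=\tan(j\pi/n)$, so that $ny_j\le4m$. On this event,
\[
\big|P(y_j)-\operatorname{Re}(1+\mathrm iy_j)^n\big|\le2\sum_{k\ge24m}\frac{(4m)^k}{k!}\le2\sum_{k\ge24m}2^{-k}<1.
\]
Since $\operatorname{Re}(1+\mathrm iy_j)^n=(-1)^j(1+y_j^2)^{n/2}$, the values $P(y_0),\dots,P(y_m)$ alternate in sign. Hence $N\ge m$.
\end{proof}

Propositions~\ref{prop:top} and~\ref{prop:lower}(i) prove Theorem~\ref{th:game}(b). If $m\le n/4$, part (ii) gives $\Pi(d,m)\ge e^{-34m}\ge(1-m/d)^{34d}$. If $m>n/4$, then $m/d>1/8$ and $(1-m/d)^{21}<1/16$, so part (i) gives $\Pi(d,m)\ge(1-m/d)^{22d}$. This proves the lower bound in \eqref{eq:main} and completes the proof of Theorem~\ref{th:game}. \qed

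\subsection{The maximal number of internal equilibria}
\begin{proof}[Proof of Theorem \ref{th:max}]
If $N=n$, all roots of $P$ are simple. As in Proposition~\ref{prop:top}, we may thus assume that the law has a density, since the Gaussian perturbation preserves symmetry.

On the event $N=n$, the signs of the $\beta_k$ alternate, by Descartes' rule. As all roots are real, Newton's inequalities give
\[
\beta_k^2\ge\beta_{k-1}\beta_{k+1}=|\beta_{k-1}||\beta_{k+1}|\qquad(0<k<n).
\]
So $|\beta_0|,\dots,|\beta_n|$ has no interior local minimum. Exactly $2^{d-1}$ of the $d!$ orderings have this property. The signs are independent of the moduli, and they alternate with probability $2^{-(d-1)}$. Therefore $p_{d-1}\le1/d!$.

For optimality, let $U_k,U_k'$ be independent and uniform on $(0,1)$. For $M>1$, take
\[
a_k=\exp(-M^{U_k}),\qquad b_k=\exp(-M^{U_k'}).
\]
The sign of $\beta_k$ is that of $U_k'-U_k$, and it is independent of $V_k=\min(U_k,U_k')$. Almost surely, $-\log|\beta_k|\sim M^{V_k}$ as $M\to\infty$.

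Consider the event that the signs alternate and $V_0,\dots,V_n$ has no interior local maximum. It does not depend on $M$ and has probability $1/d!$. On this event, $\beta_k^2/|\beta_{k-1}\beta_{k+1}|\to\infty$ for all $0<k<n$. By Kurtz's criterion \cite{Ku}, a polynomial with positive coefficients $A_k$ satisfying $A_k^2>4A_{k-1}A_{k+1}$ for all interior $k$ has only real and distinct roots. Applied to $\pm P(-y)$, it gives $N=d-1$ for all large $M$. Fatou's lemma now yields $\liminf_{M\to\infty}p_{d-1}\ge1/d!$.
\end{proof}

For $d=3$ and $d=4$, the optimal bounds are $1/6$ and $1/24$, where \eqref{eq:old} gives $1/4$ and $1/8$. The Gaussian values computed in \cite{DTH} are approximately $0.134$ and $0.0165$.

\section{Further discussions and future research}\label{sec:discussion}
We have shown that, for i.i.d.\ payoff differences and $m\ge C\sqrt d\log^2d$, having $m$ or more internal equilibria is exponentially unlikely in $m$ under every law. For $m\le(d-1)/4$, payoffs in $\{0,1\}$ already attain this order of decay. In particular, a Poisson tail with mean of order $\sqrt d$, as in the mean-field formula considered for Gaussian payoffs in \cite{DTH}, cannot serve as a universal estimate. Three questions remain open here.

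\textit{The logarithmic window.} Our upper bounds do not cover $\sqrt d\ll m\ll\sqrt d\log^2d$. One logarithm comes from Lemma~\ref{lem:rigid} and the other from the union bound in Proposition~\ref{prop:iterate}. We expect an estimate of the form \eqref{eq:main} for all $m\ge C\sqrt d$.

\textit{The exact rate for a common law.} The rate in Theorem~\ref{th:signs} is optimal, but we have not tried to optimise the constants in \eqref{eq:main}. It would be interesting to determine the limit of $-d^{-1}\log\Pi(d,\lfloor\alpha d\rfloor)$ for $0<\alpha<1$, if it exists. By Theorem~\ref{th:game}(b), it would equal $\log\frac1{1-\alpha}+O(1)$.

\textit{Asymmetric laws.} We do not know whether the bounds $2^{-(1-\varepsilon)m}$ and $1/d!$ remain valid for i.i.d.\ payoff differences that are not symmetric.

\end{document}
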